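# Speed Limits for Gradient Parameter Learning with Densely Active Step and ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lekang and Lamperski gave hyperplane-crossing conditions for exciting a hidden layer of $N$ step or ReLU units. We bound how fast the gradient law can learn the output weights, over all trajectories and all time-varying scalar gains, when the mean squared activation is bounded below. For unit steps, halving the worst-case error takes $\Omega(N^2)$ crossings, and this order is attained. For ReLUs with unit weight vectors, and a state moving at bounded speed in the unit ball of $\mathbb R^n$, it takes time $\Omega(N^{1+3/(2n)})$. For fixed $n\ge2$, this order is attained for every large network whose hyperplanes pass near the center, are well separated, and satisfy a uniform rank condition. The optimal trajectory uses a constant gain and accumulates a geometric phase along small figure-eight loops. It is polynomially faster than any guarantee based only on the excitation constants. For $n=1$, the optimal time for such networks is $\Theta(N^3)$.

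## I. Introduction

Parameter convergence in identification and adaptive control is usually studied through the linear time-varying system

$$\dot\theta_t=-\gamma_t\,\phi(x_t)\phi(x_t)^\top\theta_t. \tag{1}$$

Here $\theta_t\in\mathbb R^N$ is the parameter error, $x_t\in\mathbb R^n$ is the state, $\phi$ is a known vector function, and $\gamma_t\ge0$ is the adaptation gain. At constant positive gain, persistency of excitation characterizes uniform exponential stability for bounded regressors [1], [2].

Several works give checkable conditions for excitation. Radial basis functions are treated in [3], and generic single hidden-layer networks in [4]. The starting point of this paper is the work of Lekang and Lamperski [5] on steps and ReLUs. They require the state to cross every activation hyperplane, one at a time, in every time window, with an added rank condition for ReLUs. Their results are qualitative and do not say how many windows learning takes.

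Convergence rates are usually derived from the excitation Gramian. Classical estimates appear in [6], [7], and inputs maximizing the smallest eigenvalue are studied in [8]. In [9], the order of the worst rate compatible with given excitation constants is determined for a fixed number of parameters. Gram spectra of shallow ReLU networks are analyzed in [10], [11]. In particular, [11] finds condition number of order $N^{1+3/n}$ for quasi-uniform units on a sphere. These results do not determine the best performance of (1), because at high gain the order in which states are visited matters.

Our main contributions are lower bounds valid for every scalar gain schedule, together with matching constructions. The lower bounds assume $\|\phi(x_t)\|^2\ge\beta N$. For the regular networks of Section III and fixed $n$, the optimal cost of halving the error is as follows.

| Activation | Cost | Optimal order |
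|---|---|---|
| Unit step | Hyperplane crossings | $N^2$ |
| ReLU, $n\ge2$ | Time, at speed at most 1 in the unit ball | $N^{1+3/(2n)}$ |
| ReLU, $n=1$ | Time, at speed at most 1 in $[-1,1]$ | $N^3$ |

No strengthening of the conditions of [5] can improve these orders in this setting. In the plane, an elliptical orbit like the one simulated in [5] needs time $\Omega(N^{5/2})$, whereas the optimum is $\Theta(N^{7/4})$.

Section II fixes notation and Section III defines the problem. Section IV states the results, Section V compares them with excitation-based guarantees, and Section VI concludes. Proofs are in the appendices.

## II. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[N]=\{1,\dots,N\}$. Time is a subscript, and $\theta_{t,i}$ is entry $i$ of $\theta_t$. The closed unit ball of $\mathbb R^n$ is $\mathcal B$.

Unless stated otherwise, the positive constants $c,C,N_0$ and those in $O(\cdot)$ depend only on $n$ and on a parameter $\beta\in(0,1]$. They may change from line to line.

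## III. Setup

### A. Activation Functions

Let $\ell_i(x)=w_i^\top x+b_i$ with $\|w_i\|=1$, and let $\phi_i(x)=\sigma(\ell_i(x))$ for $i\in[N]$. The activation $\sigma$ is either the unit step $\mathbf 1_{\{y>0\}}$ or the ReLU $y_+=\max(y,0)$.

Unit $i$ is *active* at $x$ if $\ell_i(x)>0$. Suppose a path splits into finitely many intervals, called *visits*, on which the active set is constant. Its number of *crossings* is the total number of times a unit changes status. Simultaneous changes are counted separately.

### B. Learning Time

A *gain* is a locally bounded measurable function $\gamma_t\ge0$. This includes normalized gradient laws. For a given trajectory and gain, $\Phi_t$ denotes the transition matrix of (1), so $\theta_t=\Phi_t\theta_0$.

A trajectory is *admissible* if it is 1-Lipschitz and stays in $\mathcal B$. The *learning time* $T_*$ of a network is the infimum of those $T$ for which some admissible trajectory and some gain give $\|\Phi_T\|\le1/2$.

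### C. Activation Geometry

Let $d_{ij}=\min_\pm\|(w_i,b_i)\pm(w_j,b_j)\|$. A network is *$\beta$-regular* if:

- **(R1)** $|b_i|\le1/2$ for all $i$.
- **(R2)** $d_{ij}\ge\beta N^{-1/n}$ for all $i\ne j$.
- **(R3)** For every $x\in\mathcal B$,
$$\sum_{i:\ \ell_i(x)>0}\begin{bmatrix}w_i\\b_i\end{bmatrix}\begin{bmatrix}w_i\\b_i\end{bmatrix}^\top\succeq\beta N I_{n+1}.$$

For ReLUs, testing (R3) against $(x,1)$ gives $\|\phi(x)\|^2\ge\beta N$. The last diagonal entry shows that at least $\beta N$ units are active, which gives the same bound for steps. For each $n$, regular networks exist for some $\beta$ and all large $N$ (Appendix I-A).

## IV. Theoretical Results

### A. Main Results

**Theorem 1.** *Consider $N\ge2$ unit steps in any dimension, and a trajectory with $M$ crossings on $[0,T]$.*

*(a) If at least $k\ge1$ units are active at all times, then for every gain*
$$N-\|\Phi_T\|_F^2\le\Big(1+\sqrt{\pi M/(2k)}\Big)^2 .$$
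*Hence $\|\Phi_T\|\le1/2$ requires $M\ge\frac{2k}{\pi}\big(\tfrac12\sqrt{3N}-1\big)^2$.*

*(b) If every hyperplane is crossed, only one is crossed at a time, and the gain has integral at least 1 over each visit, then $\|\Phi_T\|^2\le1-1/(20M)$.*

*Proof.* See Appendix I-B.

The geometric hypotheses in (b) are those of [5, Theorem 1]. If each window has $O(N)$ crossings, then $O(N)$ windows halve the error. This matches (a) when $k\ge\beta N$. For a regular network, a suitable window is one lap of a closed polygon in $\mathcal B$ with $O(1)$ generic vertices whose convex hull contains $\frac23\mathcal B$.

**Theorem 2.** *Consider any network of $N\ge N_0$ ReLUs, and an admissible trajectory along which $\|\phi(x_t)\|^2\ge\beta N$. Suppose a gain achieves $\|\Phi_T\|_F^2\le N/4$, which holds in particular if $\|\Phi_T\|\le1/2$.*

*(a) Then $T\ge cN^{1+3/(2n)}$ and $\int_0^T\gamma_t\,dt\ge cN^{3/n}$.*

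*(b) If the trajectory is confined to the image of a curve in $\mathcal B$ with length at most $\kappa$ and at most $\kappa N$ crossings, then $T\ge cN^{5/2}$. Here $c$ and $N_0$ also depend on $\kappa$.*

*Proof.* See Appendix I-C.

**Theorem 3.** *Let $n\ge2$. For every $\beta$-regular network of $N\ge N_0$ ReLUs, there are a closed, piecewise linear, admissible trajectory and a constant gain $\gamma$ such that*
$$\|\Phi_T\|\le\tfrac12,\qquad T\le CN^{1+3/(2n)},\qquad \gamma T\le CN^{3/n}.$$
*Thus $T_*=\Theta(N^{1+3/(2n)})$, and both bounds of Theorem 2(a) are attained at once.*

*Proof.* See Appendix II.

**Theorem 4.** *Let $n=1$. Every $\beta$-regular network of $N\ge N_0$ ReLUs has $cN^3\le T_*\le CN^3$.*

*Proof.* See Appendix III.

### B. Proof Sketch

The lower bounds rest on the fact that a large gain only removes the error along the current regressor. Further progress requires the regressor to turn.

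For Theorem 3, take $h$ of order $N^{-1/n}$. On a ball of radius $h$, the map $\phi/\sqrt N$ is within $O(h^{3/2})$ of an affine map. Excitation levels depend on the square of this small remainder.

At high gain, however, the error is nearly parallel transported along the curve $\phi/\|\phi\|$ on the sphere, so a closed loop rotates it. On a figure eight of zero signed area, the leading rotation from the affine part cancels. What remains is *linear* in the remainder. Repeated laps add these rotations coherently. In time $h^{-3/2}$ they move one weakly excited direction into a plane where it is damped. We then show that $O(N)$ such excursions suffice.

Loop-induced rotation is the geometric phase familiar from [12], and the square-root saving is analogous to Grover's [13].

### C. Extension to Matrix Gains

Replace $\gamma_t$ by $\gamma_t\Gamma$ for a constant matrix $\Gamma\succ0$. Then $\Gamma^{-1/2}\theta_t$ solves (1) with regressor $\Gamma^{1/2}\phi$. The proofs of Theorems 1(a) and 2 apply to this system, with constants depending also on the condition number of $\Gamma$. Unrestricted matrix gains, including least squares, are not covered.

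The activity assumption cannot be dropped. If the units are active on disjoint caps of a disk, one lap at high gain halves the error.

## V. Comparison with Excitation-Based Guarantees

Suppose a regular ReLU network with $N\ge N_0$ and an admissible trajectory satisfy

$$\alpha_1I\preceq\int_\tau^{\tau+T_0}\phi(x_t)\phi(x_t)^\top dt\preceq\alpha_2I\qquad\text{for all }\tau\ge0 .$$

The three constants are constrained as follows.

- Taking the trace against the projection $Q$ of Lemma 1 gives $\alpha_1\le CT_0N^{-3/n}$.
- Testing against the all-ones vector, with $0\le\phi_i\le3/2$, gives $\alpha_2\ge cT_0N$.
- At most $n+1$ units can be affine on a ball containing one window of the trajectory. So (G2) below gives $T_0\ge c$.

By [9, Theorem 1.1], at constant gain $\gamma$ the worst decay rate among regressors with these constants is at most

$$\frac{C\gamma\alpha_1}{(1+\gamma^2\alpha_2^2)T_0}\le CN^{-1-3/n}.$$

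No argument using only $\alpha_1,\alpha_2,T_0$ can therefore certify a better rate. For $n\ge2$, periodic repetition of the trajectory in Theorem 3 has rate at least $cN^{-1-3/(2n)}$.

The successful simulation in [5] drives a planar reference model with one sinusoid, so its limit cycle is an ellipse. Each line meets an ellipse at most twice. For regular networks, Theorem 2(b) shows that admissible motion on any ellipse needs time $\Omega(N^{5/2})$, whatever the gain. Theorem 3 achieves $O(N^{7/4})$.

## VI. Conclusion

We found the optimal order of the cost of halving the error in (1) for regular step and ReLU networks in fixed dimension. The results concern (1) along a prescribed trajectory. They do not treat the coupled tracking and parameter errors of an adaptive controller. Theorem 3 also assumes that the state can be steered freely, and we leave open whether underactuated plants can attain the same order.

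## Appendix I. Proofs of Theorems 1 and 2

### A. Common Setup

The *dissipation* of a solution over $[s,t]$ is

$$D=\|\theta_s\|^2-\|\theta_t\|^2=2\int_s^t\gamma\,(\phi^\top\theta)^2 . \tag{2}$$

In particular, every transition matrix is a contraction.

Under (R2), we have two counting bounds.

- **(G1)** For $R\ge\beta N^{-1/n}$, at most $CNR^n$ indices $j$ have $d_{ij}\le R$.
- **(G2)** A ball of radius $R$ centered at $x\in\mathcal B$ meets at most $CN(R+N^{-1/n})$ hyperplanes.

To see these, note that the points $(w_j,b_j)$ lie on the $n$-dimensional cylinder $S^{n-1}\times\mathbb R$. Their neighborhoods of radius $\beta N^{-1/n}/2$ are disjoint and have volume at least $c/N$. For (G1), compare with the balls of radius $2R$ about $\pm(w_i,b_i)$. For (G2), compare with the strip $|w^\top x+b|\le R+N^{-1/n}$.

To construct regular networks, choose $N$ points of $Z=S^{n-1}\times[\frac14,\frac12]$, each as far as possible from its predecessors. Their separation and covering radius both have order $N^{-1/n}$. Since $b_i+b_j\ge1/2$, (R1) and (R2) hold.

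For $x\in\mathcal B$, the points of $Z$ with $w^\top x\ge0$ span $\mathbb R^{n+1}$. By compactness,

$$\max_{(w,b)\in Z}\min\{w^\top x+b,\ |\xi^\top(w,b)|\}\ge c$$

for all $x\in\mathcal B$ and all unit vectors $\xi$. The minimum stays above $c/2$ on a neighborhood of fixed radius. For large $N$ this neighborhood contains a fixed fraction of the chosen points, which gives (R3).

### B. Proof of Theorem 1

**(a)** Put $u=\phi/\|\phi\|$. Give each visit the new duration $\|\phi\|^2\int\gamma$. This preserves the final transition matrix and yields $\dot\Phi=-uu^\top\Phi$ on an interval $[0,S]$. With $y_t=\Phi_t^\top u_t$, (2) gives

$$N-\|\Phi_S\|_F^2=2\|y\|_{L^2}^2.$$

Integrating $\frac{d}{ds}(e^s\Phi_s^\top)=e^s\Phi_s^\top(I-u_su_s^\top)$ and applying the result to $u_t$ gives

$$y_t=e^{-t}u_t+\int_0^te^{-\tau}\Phi_{t-\tau}^\top(I-u_{t-\tau}u_{t-\tau}^\top)u_t\,d\tau .$$

Let $m(t)\in[0,M]$ count the crossings up to time $t$. For $s\le t$,

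$$\|(I-u_su_s^\top)u_t\|^2\le\frac{\|\phi_t-\phi_s\|^2}{\|\phi_t\|^2}\le\frac{m(t)-m(s)}k .$$

Also $\int_\tau^S(m(t)-m(t-\tau))\,dt\le\tau M$. Minkowski's inequality yields

$$\|y\|_{L^2}\le\frac1{\sqrt2}+\sqrt{\frac Mk}\int_0^\infty e^{-\tau}\sqrt\tau\,d\tau=\frac1{\sqrt2}+\frac12\sqrt{\frac{\pi M}k}.$$

This proves the first claim. The second follows from $\|\Phi\|_F^2\le N\|\Phi\|^2$.

**(b)** Number the visits $s=0,\dots,M$. Let $\phi^s$ be the regressor on visit $s$, let $u^s$ be its normalization (zero if $\phi^s=0$), and let $\theta^s$ be the error at the start of the visit. Then

$$\theta^{s+1}=\theta^s-a_su^s(u^s)^\top\theta^s,\qquad \tfrac12\le a_s\le1 .$$

With $d_s=\|\theta^{s+1}-\theta^s\|$, we have

$$\sum_sd_s^2\le D,\qquad|(\phi^s)^\top\theta^s|\le2\sqrt N\,d_s,\qquad|(\phi^s)^\top\theta^{s+1}|\le\sqrt N\,d_s .$$

For each $i$, choose $s(i)$ with $\phi^{s(i)}-\phi^{s(i)-1}=\pm e_i$. These indices are distinct, and

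$$|\theta_i^{s(i)}|\le\sqrt N\,(2d_{s(i)}+d_{s(i)-1}).$$

So the vector $(\theta_i^{s(i)})_i$ has norm at most $3\sqrt{ND}$. It differs from $\theta^0$ entrywise by at most the nonnegative vector $\sum_sd_su^s$, whose norm is at most $\sqrt{(M+1)D}$. Since $M\ge N$,

$$\|\theta^0\|^2\le(3+\sqrt2)^2MD\le20MD. \qquad\blacksquare$$

### C. Proof of Theorem 2

The first lemma is a partition argument of the kind used in [14]. Its exponent is that of the Kolmogorov widths in [15].

**Lemma 1.** *For any network of $N\ge N_0$ ReLUs, there is an orthogonal projection $Q$ of rank at least $N/2$ with $\|Q\phi(x)\|\le CN^{1/2-3/(2n)}$ on $\mathcal B$. For a curve as in Theorem 2(b), there is such a projection with $\|Q\phi(x)\|\le C_\kappa/N$ on the curve.*

*Proof.* Let $H(x,x')$ count the units active at exactly one of $x,x'$. For fixed $x'$, the vectors $(\mathbf 1_{\{\ell_i(x')>0\}}\ell_i(x))_i$, as $x$ varies, span a space $E_{x'}$ of dimension at most $n+1$. Each unit counted by $H$ has $|\ell_i(x)|\le\|x-x'\|$. Hence

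$$\operatorname{dist}(\phi(x),E_{x'})\le\sqrt{H(x,x')}\,\|x-x'\| . \tag{3}$$

We use Haussler's theorem [16]: in a set system of VC dimension $d$ on a probability space, a family whose pairwise symmetric differences have measure at least $\varepsilon$ has at most $e(d+1)(2e/\varepsilon)^d$ members.

Apply it to the sets $\{\ell\text{ affine}:\ell(x)>0\}$, $x\in\mathcal B$. Their VC dimension is at most $n$, since $n+1$ affine functions on $\mathbb R^n$ cannot realize every sign pattern. Put half of the probability uniformly on $\ell_1,\dots,\ell_N$. Put the other half on the functions $x\mapsto x_j-s$, with $j\in[n]$ and $s\in[-1,1]$ uniform. The resulting distance is

$$\frac{H(x,x')}{2N}+\frac{\|x-x'\|_1}{4n}.$$

For $\varepsilon=CN^{-1/n}$, a maximal $\varepsilon$-separated set $X$ has at most $N/(2n+2)$ points. Let $Q$ project onto the orthogonal complement of $\sum_{x'\in X}E_{x'}$. Every $x$ is within $\varepsilon$ of $X$ in this distance, so (3) gives the first claim.

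For the second, cut the curve into at most $N/(2n+2)$ arcs, each of length at most $C_\kappa/N$ and with at most $C_\kappa$ crossings in its interior. Let $X$ contain an interior point of each arc. Use (3) on the interiors and continuity at the endpoints. $\blacksquare$

To prove Theorem 2, let $m\ge N/2$ be the rank of $Q$ and let $\omega=\sup_t\|Q\phi(x_t)\|$. The hypothesis gives

$$\operatorname{tr}Q(I-\Phi_T)\ge m-\tfrac12\sqrt{mN}\ge N/7 . \tag{4}$$

Put $u=\phi/\|\phi\|$, $a=\gamma\|\phi\|^2$, and $y=\Phi^\top u$. Then

$$\dot\Phi=-a\,uy^\top,\qquad\dot y=-ay+\Phi^\top\dot u,\qquad\|\dot u\|\le\beta^{-1/2}.$$

Thus $\frac d{dt}\|y\|\le-a\|y\|+\beta^{-1/2}$ almost everywhere, and $\int_0^Ta\|y\|\le1+T/\sqrt\beta$. By (4),

$$\frac N7\le\int_0^Ta\,y^\top Qu\,dt\le\frac{\omega}{\sqrt{\beta N}}\Big(1+\frac T{\sqrt\beta}\Big).$$

The two estimates in Lemma 1 give the two bounds on $T$.

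Finally, (2) implies $\int\gamma\|\Phi^\top\phi\|^2\le N/2$. By (4) and Cauchy–Schwarz,

$$\frac N7\le\int\gamma\,\|Q\phi\|\,\|\Phi^\top\phi\|\le\omega\sqrt{N/2}\,\Big(\int\gamma\Big)^{1/2}.$$

This gives $\int\gamma\ge cN^{3/n}$. $\blacksquare$

## Appendix II. Proof of Theorem 3

### A. Separated Ridge Functions

The next estimate uses the almost orthogonality of oscillating ridge functions, as in ridgelet analysis [17]. A related estimate on spheres appears in [11].

**Lemma 2.** *Let $f\not\equiv0$ be continuous and supported in $[-2,2]$. There are $\epsilon,c,N_0>0$, depending on $n,\beta,f$, with the following property. If (R1) and (R2) hold, $N\ge N_0$, and $h=\epsilon N^{-1/n}$, then for all $\theta\in\mathbb R^N$,*

$$\int_{\frac34\mathcal B}\Big(\sum_i\theta_if(\ell_i(x)/h)\Big)^2dx\ge ch\|\theta\|^2 .$$

*Proof.* Fix a smooth $0\le\chi\le1$ supported in $\frac34\mathcal B$ and equal to 1 on $\frac23\mathcal B$. Since $f$ is not a polynomial on $(-3,3)$, there is a smooth $\zeta_0$ supported there such that $\zeta=\zeta_0^{(n+1)}$ satisfies $\int\zeta f=1$. Define

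$$G_{ij}=\int\chi\,\zeta(\ell_i/h)f(\ell_j/h),\qquad G'_{ij}=\int\chi\,\zeta(\ell_i/h)\zeta(\ell_j/h).$$

The constants below do not depend on $\epsilon$. By (R1), for large $N$,

$$G_{ii}=h\int_{\{\ell_i=0\}}\chi+O(h^2)\ge ch,\qquad G'_{ii}\le Ch .$$

For $i\ne j$, write $w_i=\lambda w_j+se$, where $e\perp w_j$ is a unit vector and $s\ge0$.

Suppose $s<d_{ij}/8$. For a suitable sign, $\|w_i\mp w_j\|\le\sqrt2s\le d_{ij}/4$, and so $|b_i\mp b_j|\ge3d_{ij}/4$. If $\epsilon<\beta/12$, then $|\ell_i\mp\ell_j|\ge d_{ij}/2>6h$ on $\mathcal B$. Both entries therefore vanish.

Suppose instead $s\ge d_{ij}/8$. The function $\ell_j$ is constant in direction $e$, and

$$\zeta(\ell_i/h)=(h/s)^{n+1}\partial_e^{n+1}[\zeta_0(\ell_i/h)].$$

Integrate by parts $n+1$ times. The integrand is supported in a slab of volume $O(h)$, so

$$|G_{ij}|+|G'_{ij}|\le Ch\,(h/d_{ij})^{n+1}.$$

By (G1) and dyadic summation, the off-diagonal absolute row and column sums are at most $C\epsilon^{n+1}h$. For small $\epsilon$, this gives $\theta^\top G\theta\ge ch\|\theta\|^2$ and $\theta^\top G'\theta\le Ch\|\theta\|^2$. The claim follows from the Cauchy–Schwarz inequality

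$$(\theta^\top G\theta)^2\le(\theta^\top G'\theta)\int\chi\Big(\sum_i\theta_if(\ell_i/h)\Big)^2 . \qquad\blacksquare$$

We apply the lemma to

$$f(t)=\mathbb E\int_{-1}^1\big[(t+\sqrt2\,s\nu)_+-(t+s\nu)_+\big]ds , \tag{5}$$

where $\nu$ is the first coordinate of a uniform unit vector in $\mathbb R^n$. This function vanishes for $|t|\ge\sqrt2$, and $f(0)=(\sqrt2-1)\mathbb E|\nu|/2>0$.

Fix the resulting $h$, and set

$$\psi=\phi/\sqrt N,\qquad g=h^{-3/2},\qquad\gamma=g/N,\qquad r_t=g\,\psi(x_t)^\top\theta_t .$$

The map $\psi$ is 1-Lipschitz, and $\sqrt\beta\le\|\psi\|\le3/2$ on $\mathcal B$. The dynamics and dissipation become

$$\dot\theta=-r\psi,\qquad D=\frac2g\int r^2. \tag{6}$$

On an interval of duration $O(g)$, Cauchy–Schwarz gives

$$\int|r|\le Cg\sqrt D . \tag{7}$$

Suppose the state pauses for time at least $1/g$. The component of $\theta$ along $\psi$ then decreases monotonically to at most $e^{-\beta}$ times its initial size. Therefore

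$$|\psi^\top\theta_t|\le C\sqrt D\quad\text{throughout any such pause in the interval.} \tag{8}$$

### B. The Figure Eight

Fix $x\in\frac34\mathcal B$ and orthonormal vectors $p,q\in\mathbb R^n$. A *lap* follows $x+z^1p+z^2q$, where $z/h$ runs along the polygon

$$(0,0)\to(1,1)\to(1,0)\to(-1,0)\to(-1,-1)\to(0,0).$$

The state moves at unit speed and pauses for time $h$ before each edge. A lap lasts $O(h)$ and has zero signed area, so $\oint z^k\,dz^l=0$ for all $k,l$.

Let $V=\oint\psi\,dz^\top\in\mathbb R^{N\times2}$. Its first column is

$$v=\int_{-h}^h\big[\psi(x+s(p+q))-\psi(x+sp)\big]ds . \tag{9}$$

**Lemma 3.** *We have $\|V\|\le Ch^{5/2}$. Let $K=\lceil h^{-5/2}\rceil$. If $3K$ laps starting from the error $\theta^0$ dissipate $D$, then*
$$\|V^\top\theta^0\|\le Ch^{5/2}\sqrt D .$$

*Proof.* **Step 1: affine approximation.** Define

$$a_0=\psi(x),\qquad a_1=\frac{\psi(x+hp)-\psi(x)}h,\qquad a_2=\frac{\psi(x+hp+hq)-\psi(x+hp)}h .$$

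By (G2), all but $O(hN)$ coordinates of $\psi$ are affine on the ball of radius $2h$ about $x$. Every coordinate is $N^{-1/2}$-Lipschitz. Hence, along a lap,

$$\psi=a_0+z^1a_1+z^2a_2+O(h^{3/2}). \tag{10}$$

The affine terms contribute nothing to $V$, so $\|V\|\le Ch^{5/2}$.

The matrix $A=[a_0\ a_1\ a_2]$ is within $O(h^{1/2})$ of the matrix with rows

$$N^{-1/2}\mathbf 1_{\{\ell_i(x)>0\}}\,(\ell_i(x),\ w_i^\top p,\ w_i^\top q).$$

By (R3), the singular values of $A$ lie in $[c,C]$ for large $N$. Let $P$ be the orthogonal projection onto its range. Choose $a_1^*,a_2^*$ in this range with $(a_k^*)^\top a_l=\delta_{kl}$ for $l=0,1,2$. Their norms are at most $C$, and for all $\theta$,

$$\|P\theta\|\le C\big(|a_0^\top\theta|+|(a_1^*)^\top\theta|+|(a_2^*)^\top\theta|\big). \tag{11}$$

**Step 2: one lap.** Let lap $j$, $0\le j<3K$, start at time $t_j$ with error $\theta^j$. Put

$$\rho_j=\frac1h\int_{\text{lap }j}|r|,\qquad\eta_j=\big((a_k^*)^\top\theta^j\big)_{k=1,2},\qquad\delta=\sqrt D .$$

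The laps last $O(g)$ in total, so (7) gives

$$\sum_j\rho_j\le CK\delta . \tag{12}$$

Within a lap, $\psi(x_t)^\top\psi(x_s)=\|a_0\|^2+O(h)$. Integrating (6) therefore gives

$$\frac{r_t}g=\psi(x_t)^\top\theta^j-\|a_0\|^2\int_{t_j}^tr_s\,ds+O(h^2\rho_j). \tag{13}$$

Averaging (13) over the pause at a vertex $x'$ gives $|\psi(x')^\top\theta^j|\le Ch\rho_j$. The three points defining $A$ are vertices. Thus

$$\|P\theta^j\|+\|\eta_j\|\le C\rho_j . \tag{14}$$

Next multiply (13) by $\dot z_t$ and integrate over the lap. The left side is $O(h\rho_j/g)=O(h^{5/2}\rho_j)$. Since $z=0$ at both ends, integration by parts yields

$$\|a_0\|^2\int_{\text{lap }j}z\,r=-V^\top\theta^j+O(h^{5/2}\rho_j).$$

On the other hand, (6) and (10) give

$$\theta^{j+1}-\theta^j=-a_0\int r-[a_1\ a_2]\int z\,r+O(h^{5/2}\rho_j).$$

These two relations imply

$$\|(I-P)(\theta^{j+1}-\theta^j)\|\le Ch^{5/2}\rho_j, \tag{15}$$

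$$\eta_{j+1}-\eta_j=\|a_0\|^{-2}V^\top\theta^j+O(h^{5/2}\rho_j). \tag{16}$$

**Step 3: accumulation.** By (12) and (15), $\|(I-P)(\theta^j-\theta^0)\|\le C\delta$ for every $j$. Set

$$\xi=\|a_0\|^{-2}V^\top(I-P)\theta^0 .$$

Then (14) and (16) give $\eta_{j+1}-\eta_j=\xi+O(h^{5/2}(\rho_j+\delta))$. Summing and using (12),

$$\eta_j=\eta_0+j\xi+O(\delta). \tag{17}$$

By (12), there are $j_1<K$ and $j_2\in[2K,3K)$ with $\rho_{j_1},\rho_{j_2}\le C\delta$. At these indices, (14) gives $\|\eta_j\|\le C\delta$. Hence (17) yields $K\|\xi\|\le C\delta$, and then $\|\eta_0\|\le C\delta$.

The first pause and (8) give $|a_0^\top\theta^0|\le C\delta$. So $\|P\theta^0\|\le C\delta$ by (11). Finally,

$$\|V^\top\theta^0\|\le C\|\xi\|+\|V\|\,\|P\theta^0\|\le Ch^{5/2}\delta . \qquad\blacksquare$$

### C. Reaching the Loop

A single trip to $x$ could rotate the error while dissipating very little. Repeating the trip lets us bound that rotation by the dissipation.

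A *passage* pauses for unit time at one end of the segment $[0,x]$, then moves to the other end at constant speed in unit time. A *shuttle* starts at $0$, makes $2\lceil g\rceil+1$ passages, and ends with a unit pause at $x$.

**Lemma 4.** *A shuttle that dissipates $D$ changes the error by at most $C\sqrt D$.*

*Proof.* For $s\in[0,1]$, let $u(s)=\psi(sx)/\|\psi(sx)\|$. Define orthogonal matrices $U(s)$ by

$$U'=(u'u^\top-uu'^\top)U,\qquad U(0)=I .$$

Write $x_t=s_tx$ and $\vartheta_t=U(s_t)^\top(I-uu^\top)\theta_t$. Since $\dot\theta$ is parallel to $u$, differentiation gives

$$\dot\vartheta=-U^\top\dot u\,(u^\top\theta).$$

Thus $\|\dot\vartheta\|\le C|r|/g$, and (7) gives $\vartheta_t=\vartheta_0+O(\sqrt D)$. With (8), this shows that during every pause

$$\theta_t=U(s_t)\vartheta_0+O(\sqrt D),\qquad s_t\in\{0,1\}. \tag{18}$$

By (7), some passage has $\int|r|\le C\sqrt D$, so the error changes by $O(\sqrt D)$ across it. Applying (18) at its two ends gives $\|U(1)\vartheta_0-\vartheta_0\|\le C\sqrt D$. Now apply (18) at the two ends of the shuttle. $\blacksquare$

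### D. Choosing the Loops

An *excursion* consists of a shuttle to $x$, then $3K$ laps, then a straight return to $0$ in unit time. For large $N$ it is admissible, and it lasts $O(g)$. If its initial error is $\theta$ and its total dissipation is $D$, Lemmas 3 and 4 give

$$D\ge ch^{-5}(v^\top\theta)^2 .$$

Choose $x$ uniformly in $\frac34\mathcal B$. Independently, choose $(p,q)$ uniformly among orthonormal pairs. By (5) and (9),

$$\mathbb E[v_i\mid x]=N^{-1/2}h^2f(\ell_i(x)/h).$$

Jensen's inequality and Lemma 2 now give, for every $\theta$,

$$\mathbb ED\ge\frac c{hN}\int_{\frac34\mathcal B}\Big(\sum_i\theta_if(\ell_i/h)\Big)^2\ge\frac cN\|\theta\|^2 . \tag{19}$$

The usual analysis of independent sampling, as for randomized Kaczmarz [18], would lose a factor $\log N$ in operator norm. A barrier argument in the spirit of [19] avoids this loss.

**Lemma 5.** *Let $R$ be a random $N\times N$ contraction with $\mathbb E[I-R^\top R]\succeq\mu I$, where $\mu>0$. For each integer $m\ge1$, some product $\Phi$ of at most $N+m$ realizations of $R$ satisfies $\|\Phi\|^2\le2(1+\mu/2)^{-m}$.*

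*Proof.* We maintain $\Phi$ and $\lambda>0$ with $Y=I-\lambda\Phi^\top\Phi\succ0$, starting from $\Phi=I$ and $\lambda=1/2$. Let $\tau=\lambda\operatorname{tr}(\Phi Y^{-1}\Phi^\top)$.

Suppose $\mu\tau\ge1$. The positive semidefinite matrix

$$X=\lambda Y^{-1/2}\Phi^\top(I-R^\top R)\Phi Y^{-1/2}$$

has expected trace at least 1. Choose a realization with $\operatorname{tr}X\ge1$, and replace $\Phi$ by $R\Phi$. This multiplies $\det Y$ by $\det(I+X)\ge2$.

Suppose instead $\mu\tau<1$, and replace $\lambda$ by $(1+\mu/2)\lambda$. Then $Y$ becomes $Y^{1/2}(I-X')Y^{1/2}$, where $X'\succeq0$ has trace $\mu\tau/2<1/2$. So $Y$ stays positive definite, and its determinant falls by a factor of at most 2.

Initially $\det Y=2^{-N}$, and always $\det Y\le1$. Steps of the first kind therefore outnumber those of the second kind by at most $N$. Stop after $m$ steps of the second kind, and use $\|\Phi\|^2<1/\lambda$. $\blacksquare$

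By (19), Lemma 5 applies to the transition matrix of a random excursion with $\mu=c/N$. Taking $m=O(N)$ gives $O(N)$ excursions whose product has norm at most $1/2$. They all start and end at the origin, so they concatenate into a closed admissible trajectory. It satisfies

$$T\le CNg\le CN^{1+3/(2n)},\qquad\gamma T\le Cg^2\le CN^{3/n}.$$

Together with Theorem 2, this proves Theorem 3. $\blacksquare$

## Appendix III. Proof of Theorem 4

Keep $\psi=\phi/\sqrt N$. The breakpoints $\xi_i=-b_iw_i$ lie in $[-\frac12,\frac12]$ and are $\beta/N$-separated.

### A. Upper Bound

Take $\gamma=1$, so that (6) holds with $g=N$. Sweep across $[-1,1]$ at unit speed, in either direction. Let $h=\beta/(2N)$. Let $t_i$ be the time of entry into $[\xi_i-h,\xi_i+h]$, and let $\rho_i=h^{-1}\int_{t_i}^{t_i+2h}|r|$.

By (6), the mean of $|\psi(x)^\top\theta_{t_i}|$ over this interval is at most $Ch\rho_i$. On the interval, $\psi(x)^\top\theta_{t_i}$ is an affine function plus $\theta_{t_i,i}|x-\xi_i|/(2\sqrt N)$. Its mean absolute value is therefore at least $ch|\theta_{t_i,i}|/\sqrt N$. Thus $|\theta_{t_i,i}|\le C\sqrt N\rho_i$.

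Also, $|\theta_{t_i,i}-\theta_{0,i}|\le CN^{-1/2}\int|r|$. The intervals have disjoint interiors, so

$$\|\theta_0\|^2\le CN\sum_i\rho_i^2+C\int r^2\le CN^2\int r^2\le CN^3D .$$

Hence $O(N^3)$ sweeps halve the error.

### B. Lower Bound

**Step 1: test vectors.** Split the ordered breakpoints into groups of six, discarding any remainder. At least $N/12-1$ groups span an interval $J$ of length at most $12/N$. These intervals are disjoint.

For each such $J$, choose a unit vector $q_J$ supported on its group such that $F=q_J^\top\psi$ vanishes outside $J$ and $\int_JF/\|\psi\|^2=0$. This is possible because these are five homogeneous linear conditions on six coefficients.

Put $G(x)=\int_{-1}^xF/\|\psi\|^2$. Then $G$ vanishes outside $J$, and

$$|G|\le CN^{-5/2},\qquad|G'|\le CN^{-3/2},\qquad\operatorname{Lip}(G')\le CN^{-1/2}. \tag{20}$$

We will show that every admissible trajectory and every gain satisfy

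$$\operatorname{avg}_J\,q_J^\top\Phi_Tq_J\ge1-C\Big(\sqrt{T/N^3}+T/N^3+N^{-5/2}\Big). \tag{21}$$

This implies $T_*\ge cN^3$.

**Step 2: reduction to projections.** Approximate $x_t$ uniformly by piecewise constant samples. The transition matrices converge to $\Phi_T$. On a piece with value $x$, the transition matrix is a convex combination of $I$ and the orthogonal projection $\Pi(x)$ onto $\psi(x)^\perp$.

The left side of (21) is linear in $\Phi_T$, and (21) holds for the identity. It therefore suffices to treat products $\Pi(x_m)\cdots\Pi(x_0)$ with $s_j=|x_{j+1}-x_j|>0$ and $\sum_js_j\le T$.

**Step 3: an almost conserved quantity.** Fix $J$, and let $\theta^j=\Pi(x_j)\cdots\Pi(x_0)q_J$ and $\psi_j=\psi(x_j)$. Write $\theta^{j+1}=\theta^j-r_j\psi_{j+1}$. Since $\psi_j^\top\theta^j=0$ and $\|\theta^j\|\le1$,

$$\|\psi_{j+1}\|^2r_j=(\psi_{j+1}-\psi_j)^\top\theta^j,\qquad|r_j|\le Cs_j,\qquad\sum_jr_j^2\le C . \tag{22}$$

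Let $a$ be the derivative of $\psi$ at a point of $J$ that is not a breakpoint. Define

$$\Lambda_j=(q_J+G(x_j)a)^\top\theta^j .$$

If neither $x_j$ nor $x_{j+1}$ lies in $J$, then $\Lambda_{j+1}=\Lambda_j$.

Otherwise, $J$ and the segment between $x_j$ and $x_{j+1}$ together contain at most $C(1+Ns_j)$ breakpoints. Hence $\|\psi'-a\|\le C\sqrt{N^{-1}+s_j}$ on the segment, and (22) gives

$$a^\top\theta^j=\frac{\|\psi_{j+1}\|^2r_j}{x_{j+1}-x_j}+O\big(\sqrt{N^{-1}+s_j}\big).$$

With $\Delta G=G(x_{j+1})-G(x_j)$, it follows that

$$\Lambda_{j+1}-\Lambda_j=r_j\|\psi_{j+1}\|^2\Big[\frac{\Delta G}{x_{j+1}-x_j}-G'(x_{j+1})\Big]+O\Big(|\Delta G|\sqrt{N^{-1}+s_j}+s_jN^{-5/2}\Big).$$

By (20), the bracket has size at most $CN^{-1/2}\min(s_j,N^{-1})\le C\sqrt{s_j}/N$. Also $|\Delta G|\le CN^{-3/2}\min(s_j,N^{-1})$. Therefore

$$|\Lambda_{j+1}-\Lambda_j|\le C|r_j|\sqrt{s_j}/N+Cs_j/N^2 .$$

Let $L_J$ be the total length of the steps with an endpoint in $J$. We have $\Lambda_0=1+O(N^{-5/2})$ and $\Lambda_m=q_J^\top\theta^m+O(N^{-5/2})$. Summing and using (22) with Cauchy–Schwarz gives

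$$q_J^\top\theta^m\ge1-C\big(\sqrt{L_J}/N+L_J/N^2+N^{-5/2}\big).$$

Finally, $\sum_JL_J\le2T$, and there are at least $cN$ intervals. Averaging over $J$ proves (21). $\blacksquare$
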